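# Model Reconstruction from Explanations at Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that widening a model does not protect it from being copied through its gradient explanations. A two-layer ReLU network of bounded norm can be reconstructed to Gaussian $L^2$ error $\epsilon$ from $O(\epsilon^{-2}\log^2(1/\epsilon))$ gradient queries. The bound depends on neither the width nor the input dimension, and it is optimal up to the logarithms.

The choice of queries matters. From exact values and gradients at independent Gaussian inputs, every method needs $\epsilon^{-\sqrt5+o(1)}$ queries, because a ReLU network can hide its own gradient behind a chain of high-frequency masks.

## 1 Introduction

A service that explains its predictions with saliency maps hands out input gradients of its model. Milli, Schmidt, Dragan and Hardt [1] showed that $O(h\log h)$ such gradients determine a two-layer ReLU network with $h$ linearly independent hidden units. They also observed, by counting parameters, that about $h$ are necessary.

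This suggests a defense: make the network very wide, and limit the number of explanations per user. Once $h$ exceeds the input dimension $d$, the algorithm of [1] does not even apply.

An attacker, however, only needs an accurate copy, and the experiments in [1] obtain one from as few as ten gradients. We therefore ask how many explanations an *accurate* copy costs when both $h$ and $d$ are unbounded. With predictions alone there is no finite answer, since linear models already require $\Omega(d)$ queries.

### 1.1 Our contributions

**Reconstruction at any width.** We assume only a bound on the total weight of the network. Units may have arbitrary signs and biases, be linearly dependent, and nearly cancel.

**Theorems 1 and 2 (informal).** *For two-layer ReLU networks of norm at most one, $\tilde\Theta(\epsilon^{-2})$ gradient queries are necessary and sufficient to reach error $\epsilon$.*

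Such a network can be approximated by one with $O(\epsilon^{-2})$ units. Up to logarithms, the attacker thus pays one query per unit of the compressed model, while querying only the uncompressed one. The algorithm never locates a hidden unit. It learns half of the partial derivatives, freezes the corresponding variables, and recurses.

**Random queries are polynomially weaker.** When the data distribution is unknown, the heuristic of [1] fits a model to values and gradients at Gaussian inputs. We show that no fitting procedure makes this strategy optimal.

**Theorem 3 (informal).** *With independent Gaussian queries, $\epsilon^{-\sqrt5+o(1)}$ are necessary.*

**Conclusion.** The worst-case cost of copying a two-layer network is governed by the ratio of its norm to the desired error. Our results concern the number of queries only, and our fitting step is an exhaustive search. We do not know whether the optimal count is attainable in polynomial time, whether $\sqrt5$ is the exact exponent for Gaussian queries, or whether the exponent $2$ persists at depth three.

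## 2 Problem statement: approximating a two-layer ReLU network of any width

A *network of norm at most $R$* on a Euclidean space $V$ is a function
$$f(x)=c+\int\big(\mathrm{ReLU}(a\cdot x-b)-\mathrm{ReLU}(-b)\big)\,d\mu(a,b),$$
where $\mu$ is a signed measure on $\{|a|\le1\}\times\mathbb R$ of total variation at most $R$. This includes every $\sum_{i\le h}w_i\,\mathrm{ReLU}(a_i\cdot x-b_i)$ with $\sum_i|w_i||a_i|\le R$, as well as networks of infinite width. Let $\mathcal F(V)$ be the class with $R=1$. For general $R$, replace $\epsilon$ by $\epsilon/R$ below.

A query at $x$ returns the exact values of $f(x)$ and of
$$\nabla f(x)=\int a\,\mathbb I\{a\cdot x\ge b\}\,d\mu(a,b).$$
We write $X$ for a standard Gaussian vector in the relevant space, $\|f\|^2=\mathbb Ef(X)^2$, and $P_B$ for the orthogonal projection onto $B$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that, for every $d$ and every $f\in\mathcal F(\mathbb R^d)$, makes $O(\epsilon^{-2}\log^2\frac1\epsilon\log\frac1\delta)$ queries and with probability at least $1-\delta$ returns $\hat f\in\mathcal F(\mathbb R^d)$ of width $O(\epsilon^{-2})$ with $\|f-\hat f\|\le\epsilon$.*

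Call a randomized algorithm *$\epsilon$-accurate* if, for every finite-width $f\in\mathcal F(\mathbb R^d)$, it returns a function within $\epsilon$ of $f$ with probability at least $2/3$.

**Theorem 2.** *If $\epsilon\le1/32$ and $d\ge\epsilon^{-2}$, every $\epsilon$-accurate algorithm makes $\Omega(\epsilon^{-2})$ queries.*

**Theorem 3.** *Fix $0<\gamma<\sqrt5$. If $\epsilon$ is small enough and $d\ge\epsilon^{-3}$, no algorithm whose queries are $\lfloor\epsilon^{-\gamma}\rfloor$ independent standard Gaussian vectors is $\epsilon$-accurate.*

## 3 Algorithm

We begin with the intuition. Let $\mathcal H$ be the set of functions $\mathbb I\{a\cdot x\ge b\}$ on an $r$-dimensional space $V$. For $f,\phi\in\mathcal F(V)$, the residual $g=\nabla f-\nabla\phi$ has the form $\int a\,s(x)\,d\nu(a,s)$, where $s\in\mathcal H$ and $\nu$ has total variation at most $2$. This has two consequences. First, by Cauchy–Schwarz,
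$$g(x)g(x)^\top\preceq\Sigma:=2\int aa^\top d|\nu|\quad\text{for all }x,\qquad\operatorname{tr}\Sigma\le4.\tag{1}$$
Second, for every orthogonal projection $Q$,
$$\mathbb E|Qg(X)|^2=\int a\cdot Q\,\mathbb E[s(X)g(X)]\,d\nu\le2\sup_{s\in\mathcal H}\big|Q\,\mathbb E[s(X)g(X)]\big|.\tag{2}$$

So it suffices to match the correlations of the gradient with halfspaces. If $\mathbb E|g|^2=\eta^2$, then $n$ samples estimate all of these to within about $\eta\sqrt{r/n}$. The factor $\sqrt r$ is the obstacle, but it affects only a few directions. After discarding a small fraction of the directions, the error is $O(\eta/\sqrt n)$. Refitting then gives $\eta_{\rm new}^2=O(\eta/\sqrt n)$, an iteration whose fixed point is $\eta^2=O(1/n)$.

The discarded directions are handled by recursion. We fix the variables whose partial derivatives have been learned, which leaves a network in fewer variables.

For real $\kappa>0$, a vector field $g$, and a map $e:\mathcal H\to V$, define
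$$\operatorname{tail}_\kappa(g)=\min_Q\mathbb E|Qg(X)|^2,\qquad\operatorname{rad}_\kappa(e)=\min_Q\sup_{s\in\mathcal H}|Qe(s)|.$$
Both minima are over orthogonal projections onto subspaces of codimension at most $\kappa$. The constant $C_1$ below comes from Lemma 2.

> **Algorithm 1: Reconstruction of $f$,** with parameter $n\ge2$.
>
> 1. Set $V_0=\mathbb R^d$, $f_0=f$ and $L=1+\lceil2\log_2n\rceil$.
> 2. For $\ell=0,\dots,L-1$:
>    - If $\ell=0$ or $V_\ell=\{0\}$, set $\phi_\ell=0$ and $\lambda=0$. Otherwise set $\phi_\ell=\mathrm{Fit}(f_\ell)$ and $\lambda=4C_1/\dim V_\ell$.
>    - Set $B_\ell=\mathrm{Split}(\nabla f_\ell-\nabla\phi_\ell,\lambda)$ and $V_{\ell+1}=V_\ell\cap B_\ell^\perp$.
>    - Draw a standard Gaussian $z_\ell\in B_\ell$. Define $f_{\ell+1}(y)=f_\ell(z_\ell+y)$ on $V_{\ell+1}$.
> 3. Writing $x_\ell=P_{V_\ell}x$, return $\hat f(x)=f_L(0)+\sum_{\ell<L}\big(\phi_\ell(x_\ell)-\phi_\ell(z_\ell+x_{\ell+1})\big)$.

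> **Algorithm 1a: Fit$(f)$,** on a space $V$ of dimension $r$.
>
> 1. Set $J=\lceil\log_8n\rceil$ and $\phi^{(J)}=0$.
> 2. For $j=J-1,\dots,0$:
>    - Set $\kappa=r/4^{j+2}$ and $m=\lceil n/2^j\rceil$. Query fresh Gaussian points $X_1,\dots,X_m\in V$.
>    - For $\phi\in\mathcal F(V)$, let $e_\phi(s)=\frac1m\sum_is(X_i)(\nabla f-\nabla\phi^{(j+1)})(X_i)-\mathbb E\big[s(X)(\nabla\phi-\nabla\phi^{(j+1)})(X)\big]$.
>    - Let $\phi^{(j)}$ minimize $\operatorname{rad}_{2\kappa}(e_\phi)$ over $\mathcal F(V)$, to within $1/n$.
> 3. Return $\phi^{(0)}$.

> **Algorithm 1b: Split$(g,\lambda)$.** Evaluate $g$ at $n$ fresh Gaussian points, obtaining $g_1,\dots,g_n$. Return the span of the eigenvectors of $S=\sum_ig_ig_i^\top$ with eigenvalue at most $\lambda$.

Restriction to an affine subspace projects the weights and shifts the biases, so $f_\ell\in\mathcal F(V_\ell)$. A query to $f_\ell$ costs one query to $f$. The minimization in Fit uses no further queries. It may be restricted to a countable family whose gradients are dense in $L^2$.

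### 3.1 Step one: fitting the gradient in most directions

The first lemma, proved in Appendix A, shows that discarding directions removes the dimension from the estimation error.

**Lemma 1.** *Let $g:V\to V$ be bounded and measurable, with $\dim V=r$ and $\mathbb E|g(X)|^2=\eta^2$. For independent copies $X_1,\dots,X_m$ of $X$, let $e(s)=\frac1m\sum_is(X_i)g(X_i)-\mathbb E[s(X)g(X)]$. Then, for an absolute constant $C_0$ and all $0<\kappa<r$,*
$$\mathbb E\operatorname{rad}_\kappa(e)\le C_0\,\eta\sqrt{\frac r{\kappa m}}.$$

**Lemma 2.** *Fit makes $O(n)$ queries. For an absolute constant $C_1$, its output $\phi$ satisfies $\mathbb E\operatorname{tail}_{r/4}(\nabla f-\nabla\phi)\le C_1/n$.*

*Proof.* The sample sizes sum to at most $2n+J$. Let $t_j=\mathbb E\operatorname{tail}_{r/4^{j+1}}(\nabla f-\nabla\phi^{(j)})$. We prove $t_j\le C_18^j/n$ by downward induction. The base case is $t_J\le1\le8^J/n$.

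In round $j$, condition on $\phi^{(j+1)}$. Put $g=\nabla f-\nabla\phi^{(j+1)}$, and let $Q_0$ attain $\operatorname{tail}_\kappa(g)$. Lemma 1, applied to $Q_0g$, bounds $\mathbb E\operatorname{rad}_\kappa(Q_0e_f)$. Intersecting the two subspaces involved gives $\operatorname{rad}_{2\kappa}(e_f)\le\operatorname{rad}_\kappa(Q_0e_f)$. Since $r/(\kappa m)\le16\cdot8^j/n$, removing the conditioning and using Jensen's inequality yields
$$\mathbb E\operatorname{rad}_{2\kappa}(e_f)\le4C_0\sqrt{t_{j+1}8^j/n}.$$

The target $f$ is a candidate in the minimization, so $\operatorname{rad}_{2\kappa}(e_{\phi^{(j)}})\le\operatorname{rad}_{2\kappa}(e_f)+1/n$. Moreover,
$$e_{\phi^{(j)}}(s)-e_f(s)=\mathbb E\big[s(X)(\nabla f-\nabla\phi^{(j)})(X)\big].$$
The subspaces attaining the two radii intersect in codimension at most $4\kappa$. Applying (2) on this intersection gives
$$t_j\le4\,\mathbb E\operatorname{rad}_{2\kappa}(e_f)+\frac2n\le\big(16C_0\sqrt{8C_1}+2\big)\frac{8^j}n.$$
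This is at most $C_18^j/n$ for a large enough constant $C_1$. ∎

### 3.2 Step two: finding the directions that were fitted

Lemma 2 does not tell the learner which directions are good. Split finds them, and by (1) it pays only $O(1/n)$ for doing so. With $\lambda=0$, the same argument removes the ambient dimension.

**Lemma 3.** *Let $g$ satisfy (1) on a space of dimension $r$, and let $B=\mathrm{Split}(g,\lambda)$ with $\lambda\ge0$. Averaging over $B$ and an independent $X$,*
$$\mathbb E|P_Bg(X)|^2\le2(4+\lambda r)/n.$$

*Proof.* The subspace $B$ grows with $\lambda$, so it suffices to treat $\lambda>0$. Put
$$g_{n+1}=g(X),\qquad S_i=\lambda I+\sum_{k\le i}g_kg_k^\top,\qquad q_i=g_i^\top S_{i-1}^{-1}g_i.$$
Since $P_B\preceq2\lambda S_n^{-1}$, it suffices to bound $2\lambda\,\mathbb Eq_{n+1}$. We write $q=\frac{q^2}{1+q}+\frac q{1+q}$ and treat the two terms separately.

By the Sherman–Morrison formula and (1),
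$$\operatorname{tr}(\Sigma S_{i-1}^{-1})-\operatorname{tr}(\Sigma S_i^{-1})=\frac{g_i^\top S_{i-1}^{-1}\Sigma S_{i-1}^{-1}g_i}{1+q_i}\ge\frac{q_i^2}{1+q_i}.$$
The left sides sum to at most $4/\lambda$. The expectation of the right side is nonincreasing in $i$, because $S_i$ increases. Hence $\mathbb E\frac{q_{n+1}^2}{1+q_{n+1}}\le\frac4{\lambda(n+1)}$.

Next, $\frac{q_{n+1}}{1+q_{n+1}}=g_{n+1}^\top S_{n+1}^{-1}g_{n+1}$. The $n+1$ numbers $g_i^\top S_{n+1}^{-1}g_i$ are exchangeable and sum to at most $r$, so this term has mean at most $r/(n+1)$. ∎

**Lemma 4.** *In Algorithm 1, $\mathbb E\dim V_L\le1/n$. Moreover, for every $\ell<L$ and with $C_2=8+8C_1$,*
$$\mathbb E\big|P_{B_\ell}(\nabla f_\ell-\nabla\phi_\ell)(X)\big|^2\le C_2/n.$$

*Proof.* The second claim is Lemma 3. For the first, $V_1$ is spanned by $n$ gradients, so $\dim V_1\le n$.

For $\ell\ge1$, condition on the earlier levels and suppose $r=\dim V_\ell>0$. Let $Q$ attain $\operatorname{tail}_{r/4}(\nabla f_\ell-\nabla\phi_\ell)$. By eigenvalue interlacing, the matrix $S$ in Split has at most $r/4+\operatorname{tr}(QSQ)/\lambda$ eigenvalues above $\lambda$. Lemma 2 gives $\mathbb E\operatorname{tr}(QSQ)\le C_1$, so $\mathbb E\dim V_{\ell+1}\le r/2$. Therefore $\mathbb E\dim V_L\le n2^{-(L-1)}\le1/n$. ∎

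### 3.3 Step three: freezing variables

It remains to show that fixing the learned variables at a single random point loses little.

*Proof of Theorem 1.* Let $R_\ell=f_\ell-\phi_\ell$. Let $D_\ell$ be $R_\ell$ minus its Gaussian average over the $B_\ell$-component of the input. The Gaussian Poincaré inequality states that $\operatorname{Var}F(X)\le\mathbb E|\nabla F(X)|^2$ for Lipschitz $F$. Applying it along $B_\ell$ and using Lemma 4 gives $\mathbb E\|D_\ell\|^2\le C_2/n$.

Telescoping gives $f(x)=f_L(x_L)+\sum_{\ell<L}\big(f_\ell(x_\ell)-f_\ell(z_\ell+x_{\ell+1})\big)$. The points $x_\ell$ and $z_\ell+x_{\ell+1}$ differ only along $B_\ell$, so
$$f(x)-\hat f(x)=\big(f_L(x_L)-f_L(0)\big)+\sum_{\ell<L}D_\ell(x_\ell)-\sum_{\ell<L}D_\ell(z_\ell+x_{\ell+1}).$$
We bound the mean square of each part, over a Gaussian $x$ and the algorithm's randomness.

- The function $f_L$ is $1$-Lipschitz, so the first part contributes at most $\mathbb E\dim V_L\le1/n$.
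- For a fixed run of the algorithm, $D_\ell(x_\ell)$ has mean zero over $P_{B_\ell}x$, on which the later terms do not depend. The terms of the first sum are therefore orthogonal, and it contributes at most $C_2L/n$.
- For fixed $x$, the terms of the second sum are martingale differences, because $z_\ell$ is drawn after $D_\ell$ and $V_{\ell+1}$ are determined. Also, $z_\ell+x_{\ell+1}$ is standard Gaussian in $V_\ell$ when $x$ is Gaussian. This sum too contributes at most $C_2L/n$.

Thus $\mathbb E\|f-\hat f\|^2=O(\log n/n)$, using $O(n\log n)$ queries. For a suitable $n=O(\epsilon^{-2}\log\frac1\epsilon)$, the error is at most $\epsilon/10$ with probability $0.9$.

Run the algorithm $O(\log\frac1\delta)$ times and keep an output that is within $\epsilon/5$ of more than half of the outputs. With probability $1-\delta$, such an output exists and is within $3\epsilon/10$ of $f$. Finally, sampling $k$ units from $\mu$ shows that some member of $\mathcal F(\mathbb R^d)$ of width $k$ is within $k^{-1/2}$ of $f$. Take $k=\lceil100/\epsilon^2\rceil$, and return any member of that width within $\epsilon/2$ of the output kept. ∎

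## 4 A lower bound for chosen queries

The hard networks here have orthonormal rows and no biases, so they satisfy all the assumptions of [1].

*Proof of Theorem 2.* Let $h=\lfloor1/(256\epsilon^2)\rfloor$, so that $d\ge16h$. Let $u_1,\dots,u_h$ be the first columns of a Haar orthogonal matrix $U$, and set $f_U(x)=\frac1h\sum_i\mathrm{ReLU}(u_i\cdot x)$. Suppose an $\epsilon$-accurate algorithm makes at most $h/4$ queries. Its queries and the returned gradients span a space $W$ of dimension at most $h/2$.

Given the algorithm's coins and the transcript, the law of $U$ is invariant under orthogonal maps that fix $W$ pointwise. This follows by induction on the queries. Let $G$ be the group fixing all earlier vectors and the next query $x$. By induction, we may replace $U$ by $OU$ with $O$ Haar in $G$. The answer becomes $(f_U(x),O\nabla f_U(x))$. Given $U$ and this answer, $O$ is uniform on a coset of the stabilizer of the returned gradient, which proves the inductive step.

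Now let $U'=OU$, where $O$ is Haar among the maps fixing $W$. Then $U$ and $U'$ have the same joint law with the output. With probability at least $1/3$, the output is within $\epsilon$ of both networks, so $\|f_U-f_{U'}\|\le2\epsilon$.

Let $P$ and $P'$ project onto the spans of their weight vectors. The second Hermite component of $f_U$ is $(x^\top Px-h)/(2\sqrt{2\pi}\,h)$. Hence
$$\|f_U-f_{U'}\|^2\ge\frac{\|P-P'\|_F^2}{4\pi h^2}.$$
Take an orthonormal basis $v_1,\dots,v_k$ of $\operatorname{range}(P)\cap W^\perp$, where $k\ge h/2$. Each $Ov_i$ lies in the range of $P'$ and is uniform on the unit sphere of $W^\perp$, so $\mathbb E|POv_i|^2\le1/15$. By Markov's inequality, with probability at least $13/15$,
$$\|P-P'\|_F^2\ge k-\sum_i|POv_i|^2\ge h/4.$$
The two events intersect, so $4\epsilon^2\ge1/(16\pi h)$. This contradicts the choice of $h$. ∎

## 5 A lower bound for Gaussian queries

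A ReLU network of constant norm can make an arbitrarily narrow bump of constant slope. Many such bumps with random heights barely change the function, but they add substantial noise to its gradient. We use this noise to mask a signal in one block of variables.

To be unpredictable, the heights must depend on a second, larger block. The gradient in that block would reveal them, so it needs a mask of its own, and so on. Balancing the masks leads to a Fibonacci recurrence. Algorithm 1 escapes this construction because freezing a block makes the heights that depend on it constant.

### 5.1 A chain of masks

Fix an integer $L\ge1$ and a small $\tau>0$. Let $n\to\infty$ be the number of queries, and put $T=n^\tau$. We write $A\lesssim B$ if $A\le T^CB$ for large $n$, where $C$ depends only on $L$. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event is *typical* if its complement has negligible probability.

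Define $p_{L+1}=1$, $p_L=2$ and $p_\ell=3p_{\ell+1}-p_{\ell+2}$, giving the sequence $1,2,5,13,34,\dots$ Set
$$\gamma_L=3-\frac{2p_1}{p_0},\qquad\rho_\ell=n^{2p_\ell/(\gamma_Lp_0)},\qquad\sigma_\ell=\frac{\rho_\ell}{n\rho_{\ell+1}}.$$
Since $p_1/p_0\to(3-\sqrt5)/2$, the exponents $\gamma_L=\frac{11}5,\frac{29}{13},\dots$ tend to $\sqrt5$. We have $n>\rho_0>\dots>\rho_{L+1}>1$, and direct substitution gives
$$\sigma_0=\rho_0^{-1/2},\qquad\sigma_{\ell+1}=\frac{\rho_\ell}{n\rho_{\ell+1}^2}\quad(\ell<L),\qquad\sigma_L=\frac{\sqrt{\rho_L}}n.\tag{3}$$

Split the input as $x=(x^*,x^0,\dots,x^L)$, where $x^*$ has dimension $q=\lceil T\rceil$ and $x^\ell$ has dimension $r_\ell=\lceil T^2n/\rho_\ell\rceil$. For small $\tau$ this uses at most $n$ coordinates. Any others are ignored.

Let $K=\lceil\rho_0\rceil$ and $N=\lceil Tn\rceil$, and draw independent standard Gaussian vectors $u_1,\dots,u_N\in\mathbb R^q$. Fix a nonzero real Schwartz function $\Psi$ whose Fourier transform is supported in $\{\frac12\le|\omega|\le1\}$, and put $\psi=\Psi'$. Define a signal $M_{-1}$ and masks $M_0,\dots,M_L$ by
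$$M_{-1}(x)=\frac1{K\sqrt{r_0}}\sum_{m\le K}\cos(u_m\cdot x^*)\,(\xi^{-1}_m\cdot x^0),$$
$$M_\ell(x)=\frac1{r_\ell\,\rho_{\ell+1}^2\sqrt{r_{\ell+1}}}\sum_{k\le r_\ell}\ \sum_{|m|\le2T\rho_{\ell+1}}\psi(\rho_{\ell+1}x^\ell_k-m)\,(\xi^\ell_{km}\cdot x^{\ell+1})\qquad(0\le\ell<L),$$
$$M_L(x)=\frac1{N\sqrt{r_L}}\sum_{m\le N}\cos(u_m\cdot x^*)\,(\xi^L_m\cdot x^L).$$
Superscripts on $x$ and $\xi$ are indices, and $m$ is an integer. The parameter vector $\xi=(\xi^{-1},\dots,\xi^L)$ has independent standard Gaussian entries. We write $\theta=\xi^{-1}$ for its signal part. The sum $F_\xi=\sum_{\ell=-1}^LM_\ell$ is linear in $\xi$.

The next two lemmas are proved in Appendix B. The first replaces $F_\xi$ by a network.

**Lemma 5.** *There are networks $G_\xi$, depending only on $\xi$ and the $u_m$, and a number $\Lambda\lesssim1$ such that typically:*

- *$G_\xi$ has norm at most $\Lambda$;*
- *$\|G_\xi-F_\xi\|$ is negligible;*
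- *$G_\xi$ and $F_\xi$ have the same values and gradients at all $n$ queries.*

The second says that each mask is strong enough to cover the preceding term. Only $M_{\ell-1}$ and $M_\ell$ depend on $x^\ell$. The $x^\ell$-gradients of $F_\xi$ at the queries, stacked into a vector in $\mathbb R^{nr_\ell}$, therefore have the form $E_\ell\,\xi^{\ell-1}+A_\ell\,\xi^\ell$ for matrices $E_\ell$ and $A_\ell$.

**Lemma 6.** *Typically, over the queries and the $u_m$, the following hold. For $0\le\ell\le L$, we have $\|E_\ell\|_{\rm op}\lesssim\sigma_\ell$, and $A_\ell$ has a right inverse with $\|A_\ell^+\|_{\rm op}\lesssim1/\sigma_\ell$. In addition, $\|F_\xi\|^2\ge|\theta|^2/(4K^2r_0)$ for all $\xi$.*

### 5.2 The signal stays hidden

*Proof of Theorem 3.* Choose $L$ with $\gamma_L>\gamma$, and let $n=\lfloor\epsilon^{-\gamma}\rfloor$. Suppose an $\epsilon$-accurate algorithm exists. By Appendix C, there is then an algorithm with the same queries that has error at most $3\epsilon$, with probability at least $0.6$, on every network of norm at most $1/2$, including those of infinite width.

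Condition on queries and vectors $u_m$ satisfying Lemma 6. Let $\mathcal K$ be the subspace of those $\xi$ for which $F_\xi$ has zero value and zero gradient at every query. Given any $\theta$, define successively
$$\xi^\ell=-A_\ell^+E_\ell\,\xi^{\ell-1},\qquad\ell=0,\dots,L.$$
This choice is linear in $\theta$, satisfies $|\xi|\lesssim|\theta|$, and cancels the observed gradients in all the blocks $x^0,\dots,x^L$.

Cancelling the values and the $x^*$-gradients imposes $n(q+1)$ further linear conditions. But $\theta$ has $Kr_0\ge T^2n$ coordinates. So $\mathcal K$ contains a subspace of dimension at least $Kr_0/2$ on which $|\xi|\lesssim|\theta|$.

Now let $\xi$ be standard Gaussian, and let $Z$ be the signal part of $P_{\mathcal K}\xi$. Summing over an orthonormal basis of $\mathcal K$ that extends a basis of the subspace just found gives $\mathbb E|Z|^2\gtrsim Kr_0$. Every centered Gaussian vector satisfies $\mathbb Ee^{-t|Z|^2}\le(1+2t\,\mathbb E|Z|^2)^{-1/2}$ for $t>0$. By Markov's inequality, $|Z|^2\ge T^{-2}\,\mathbb E|Z|^2$ with probability at least $1-2/T$.

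Let $\xi'=\xi-2P_{\mathcal K}\xi$. By the last claim of Lemma 6, with probability $1-o(1)$,
$$\|F_\xi-F_{\xi'}\|\ge\frac{|Z|}{K\sqrt{r_0}}\gtrsim K^{-1/2}\gtrsim n^{-1/\gamma_L}.\tag{4}$$

A reflection preserves the standard Gaussian law. Hence $\xi'$, like $\xi$, is standard Gaussian and independent of the queries and the $u_m$. Run the algorithm on $G_\xi/(2\Lambda)$ and on $G_{\xi'}/(2\Lambda)$, with the same queries and coins. By Lemma 5, the two runs typically see identical data. Both succeed with probability at least $0.2-o(1)$. In that case $\|F_\xi-F_{\xi'}\|$ is at most $12\Lambda\epsilon$ plus a negligible term.

Comparing with (4) gives $\epsilon\ge n^{-1/\gamma_L-C\tau}$, where $C$ depends only on $L$. For small $\tau$, this contradicts $\epsilon\le n^{-1/\gamma}$. ∎

## 6 Related work

The gradient query model is due to Milli et al. [1]. Chen, Klivans and Meka [2] removed the independence assumption, learning any two-layer ReLU network to small Gaussian error from value queries. Their algorithm is efficient, with a query bound polynomial in both width and dimension. Networks with positive output weights can now be learned efficiently from Gaussian examples alone [3, 4]. We know of no earlier query bound for Gaussian error that is free of both width and dimension.

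The norm-bounded class, and its approximation by sampling units, go back to Maurey and Barron [5]. Voigtlaender [6] studies recovery of a related class from point values. Fitting derivatives is known as Sobolev training [7], and it has been analyzed for two-layer networks [8] and random features [9].

Combining gradient covariances with the Poincaré inequality is the method of active subspaces; see Zahm et al. [10]. Diakonikolas et al. [11] use a similar reduction to learn multi-index models from queries. Level zero of Algorithm 1 is of this kind. The later levels apply the idea to a fitted residual, which lets the dimension keep falling even when the model depends on every remaining direction.

Lemma 3 combines the elliptical potential and leave-one-out arguments familiar from ridge regression. Lemma 1 is a matrix form of self-normalized symmetrization, in the spirit of [12]. The invariance argument in Section 4 follows lower bounds for matrix–vector queries [13].

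## Appendix A: Omitted proof for Algorithm 1a

The class $\mathcal H$ has VC dimension $r+1$ and contains the zero function. Dudley's inequality and the VC covering bound [14, Theorems 8.1.6 and 8.3.18] therefore give the following. For fixed points $x_i$, weights with $\sum_i\beta_i^2\le1$, and independent uniform signs $\zeta_i$,
$$\Pr\Big[\sup_{s\in\mathcal H}\Big|\sum_i\zeta_i\beta_is(x_i)\Big|>C(\sqrt r+t)\Big]\le2e^{-t^2}.$$
Suppose vectors $y_i\in V$ satisfy $\sum_iy_iy_i^\top\preceq I$. Apply this bound with $\beta_i=u\cdot y_i$, for each $u$ in a $\frac12$-net of the unit sphere of size at most $5^r$. A union bound gives
$$\mathbb E\sup_s\Big|\sum_i\zeta_is(x_i)y_i\Big|^2=O(r).\tag{5}$$

*Proof of Lemma 1.* Take an independent second sample $X_i'$, and write $g_i=g(X_i)$ and $g_i'=g(X_i')$. For $\lambda>0$, let
$$v(s)=\sum_i\big(s(X_i)g_i-s(X_i')g_i'\big),\qquad W=\lambda I+\sum_i\big(g_ig_i^\top+g_i'g_i'^\top\big).$$
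Swapping $X_i$ with $X_i'$ preserves $W$ and negates the $i$-th term of $v$, so we may insert random signs. Applying (5) to the vectors $W^{-1/2}g_i$ and to the vectors $W^{-1/2}g_i'$ gives $\mathbb E\sup_sv(s)^\top W^{-1}v(s)=O(r)$.

The function $v^\top W^{-1}v=\sup_u(2u\cdot v-u^\top Wu)$ is jointly convex in $(v,W)$. Averaging over the second sample turns $v(s)$ into $m\,e(s)$, and turns $W$ into a matrix $\bar W$ with $\mathbb E\operatorname{tr}\bar W=2m\eta^2+\lambda r$. By Jensen's inequality, $Y=\sup_se(s)^\top\bar W^{-1}e(s)$ satisfies $\mathbb EY=O(r/m^2)$.

Let $Q$ remove the top $\lfloor\kappa\rfloor$ eigenvectors of $\bar W$. The remaining eigenvalues are at most $\operatorname{tr}\bar W/\kappa$, so $|Qe(s)|^2\le Y\operatorname{tr}\bar W/\kappa$ for every $s$. Take square roots, apply Cauchy–Schwarz, and let $\lambda\to0$. ∎

## Appendix B: Omitted proofs for the masks

*Proof of Lemma 5.* Fix a real Schwartz function $\chi$ with $\int\chi(\alpha)e^{i\alpha s}d\alpha=is$ for $|s|\le1$. Let $\Phi$ be either $\Psi$ or $\sin$. Its frequencies lie in $[-1,1]$, so Fourier inversion gives
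$$T\int\chi(\alpha)\,\Phi(t+\alpha s/T)\,d\alpha=s\,\Phi'(t)\qquad\text{for }|s|\le T.\tag{6}$$

Each term of $F_\xi$ is a multiple of $\Phi'(t)\,(v\cdot x)$. Here $t$ is affine in $x$, and $v$ is one of the vectors in $\xi$ divided by the square root of its dimension. Typically all $|v|\le2$ and all $|u_m|\le T$.

To define $G_\xi$, replace each such product by the left side of (6), with $s=v\cdot x$. When $\Phi=\sin$, also multiply $\Phi$ by a smooth cutoff that equals $1$ on $[-T^2-|\alpha|,T^2+|\alpha|]$ and vanishes one unit further out. The second derivative of this profile has $L^1$ norm $O(T^2+|\alpha|)$.

Every profile now satisfies $\Phi(t)=\int\Phi''(b)\,\mathrm{ReLU}(t-b)\,db$. Thus each cosine product becomes a network of norm $\lesssim1$, and each product in $M_\ell$, for $0\le\ell<L$, becomes a network of norm $\lesssim\rho_{\ell+1}$. There are $O(Tr_\ell\rho_{\ell+1})$ of the latter, each with coefficient $1/(r_\ell\rho_{\ell+1}^2)$. The total norm is therefore $\lesssim1$.

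The functions $G_\xi$ and $F_\xi$ agree on the open set where all $|v\cdot x|<T$ and all $|u_m\cdot x^*|<T^2$. Its complement has negligible Gaussian measure, which gives the claim about the queries. Both functions have $L^4$ norm polynomial in $n$, so Cauchy–Schwarz gives the claim about their distance. ∎

For Lemma 6 we use the matrix Chernoff bounds [15]. Consider a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. Then
$$\Pr[\lambda_{\min}\le\mu_-/2]\le De^{-\mu_-/(8R)},\qquad\Pr[\lambda_{\max}\ge t]\le D2^{-t/R}\quad(t\ge6\mu_+).$$
We also use that an $r\times k$ standard Gaussian matrix, with $k\le r$, has least singular value at least $\sqrt r-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

*Proof of Lemma 6.* Denote the queries by $x_1,\dots,x_n$.

**The cosine terms.** For a standard Gaussian $u$,
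$$\mathbb E\cos(u\cdot y)\cos(u\cdot y')=\tfrac12\big(e^{-|y-y'|^2/2}+e^{-|y+y'|^2/2}\big).\tag{7}$$
For polynomially many independent Gaussian points in $\mathbb R^q$, the matrix of these quantities is typically $\frac12I$ up to a negligible error.

Let $\Gamma$ be the $n\times N$ matrix with entries $\cos(u_m\cdot x_i^*)$. Given the queries, its columns are independent and have squared length at most $n\le N/T$. By matrix Chernoff, typically $\frac N5I\preceq\Gamma\Gamma^\top\preceq4NI$. The map $A_L$ acts on each coordinate by $\Gamma/(N\sqrt{r_L})$, and $E_0$ acts by the first $K$ columns of $\Gamma/(K\sqrt{r_0})$. Using (3),
$$\|A_L^+\|_{\rm op}\le\sqrt{5Nr_L}\lesssim\frac1{\sigma_L},\qquad\|E_0\|_{\rm op}\le\frac{2\sqrt N}{K\sqrt{r_0}}\lesssim\sigma_0.$$

Every mask has conditional mean zero given $(x^*,x^0)$, so $\|F_\xi\|\ge\|M_{-1}\|$. By (7), applied at the points $u_m$, the functions $\cos(u_m\cdot x^*)$ typically have Gram matrix at least $\frac14I$ in $L^2$. This proves the last claim of the lemma.

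For the remaining bounds, fix $0\le\ell<L$. Abbreviate $\rho=\rho_{\ell+1}$, $r=r_\ell$ and $r'=r_{\ell+1}$.

**The right inverse of $A_\ell$.** The map $A_\ell$ is block diagonal, with one block for each coordinate $k\le r$. Fix $k$, and put $t_i=\rho\,x^\ell_{ik}$ and $z_i=x_i^{\ell+1}/\sqrt{r'}$. The transpose of this block sends a unit vector $\beta\in\mathbb R^n$ to a vector of squared length
$$\frac1{(r\rho)^2}\sum_m\Big|\sum_i\beta_i\,\psi'(t_i-m)\,z_i\Big|^2.\tag{8}$$

Let $I_m=\{i:|t_i-m|\le T\}$. By the scalar Chernoff bound, typically $|I_m|\le2Tn/\rho=o(r')$ for every $m$. The $z_i$ are independent of the $t_i$, so typically each family $(z_i)_{i\in I_m}$ has least singular value at least $\frac12$. Typically all $|z_i|\le2$, and then the terms with $i\notin I_m$ are negligible because $\psi'$ is Schwartz.

Typically all $|t_i|\le T\rho$, so every integer within $T$ of $t_i$ occurs as an index $m$. The frequencies of $\psi'^2$ lie in $[-2,2]$, so Poisson summation gives $\sum_{m\in\mathbb Z}\psi'(t-m)^2=\int\psi'^2>0$ for all $t$. Hence (8) is at least
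$$\frac1{(r\rho)^2}\Big(\frac14\int\psi'^2-o(1)\Big)\gtrsim\sigma_\ell^2,$$
uniformly in $\beta$ and $k$. This gives $\|A_\ell^+\|_{\rm op}\lesssim1/\sigma_\ell$.

**The norm of $E_{\ell+1}$.** This map acts on each coordinate by $H/(r\rho^2\sqrt{r'})$, where $H$ has independent rows $H_i=(\psi(\rho x^\ell_{ik}-m))_{k,m}$ of squared length $O(r)$. For a standard normal $Y$ and any coefficients $c_m$, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_mc_m\psi(\rho Y-m)\Big)^2\le\Big(\sup_t\sum_m|\psi(t-m)|\Big)\sum_mc_m^2\,\mathbb E|\psi(\rho Y-m)|=O(|c|^2/\rho).$$

The frequencies of $\psi$ avoid $(-\frac12,\frac12)$, so $\mathbb E\psi(\rho Y-m)=O(e^{-\rho^2/8})$, which is negligible. Different coordinates $k$ are independent, and therefore $\|\mathbb EH_iH_i^\top\|_{\rm op}=O(1/\rho)$. By matrix Chernoff, typically $\|H\|_{\rm op}^2=O(n/\rho+Tr)\lesssim r'$. Using (3), we conclude that $\|E_{\ell+1}\|_{\rm op}\lesssim1/(r\rho^2)\lesssim\sigma_{\ell+1}$. ∎

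## Appendix C: From finite to infinite width

Let $\mathcal A$ be $\epsilon$-accurate with $n$ Gaussian queries. We construct an algorithm with the same queries that has error at most $3\epsilon$, with probability at least $0.6$, on every network $f$ of norm at most $1/2$.

At $n$ distinct points, the vectors of values and gradients of single units span $\mathbb R^{n(d+1)}$. Indeed, if the numbers $a\cdot x_i$ are distinct, piecewise linear functions of $a\cdot x$ with kinks away from the points realize arbitrary values and slopes there. Such directions $a$ span $\mathbb R^d$.

Spanning is preserved under small perturbations of these units. So, for large $M$, the first $M$ units of a fixed dense sequence span with probability at least $0.99$ over the queries. Let $\phi$ be a combination of these $M$ units with independent Gaussian coefficients. Choose the variance so small that, with probability at least $0.99$, $\phi$ has norm at most $1/2$ and $\|\phi\|\le\epsilon$. The new algorithm draws $\phi$ and runs $\mathcal A$ on the data of $f+\phi$.

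By sampling units and the law of large numbers, there are finite networks $f_k$ of norm at most $1/2$ that converge to $f$ in $L^2$, and whose values and gradients converge almost everywhere. For large $k$, running $\mathcal A$ on $f_k+\phi$ returns a function within $3\epsilon$ of $f$ with probability at least $2/3-0.01$.

On the spanning event, the data of $\phi$ have a nondegenerate Gaussian law given the queries. There the data of $f_k+\phi$ converge in total variation to those of $f+\phi$. The new algorithm therefore succeeds with probability at least $2/3-0.02>0.6$. ∎
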